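# Exact Resolving for Markov Decision Processes with Function Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate linear program (LP) of a Markov decision process (MDP) with $K$ constraints and $d$ features, when transitions are available only through a generative model. Jiang, Ye and Zong showed that, for a nondegenerate LP, $\widetilde O(K/\Delta_{\rm id}^2+dC_{\rm inst}/\epsilon)$ queries give a bounded output whose mean is $\epsilon$-optimal and $\epsilon$-feasible. We remove the dependence on $\epsilon$. Our output obeys the same norm bound, its mean is exactly an optimal solution, and the expected number of queries is $O(K\log(2Kd)/\Delta_{\rm id}^2)$. Under a deterministic query budget, the dependence on accuracy falls from $1/\epsilon$ to $\log(1/\epsilon)$. Both results extend to degenerate LPs, given a lower bound on a margin that is always positive. For nondegenerate LPs no margin needs to be known. Lower bounds show that the expected query count is optimal up to a logarithm, and that $\log(1/\epsilon)$ is necessary under a deterministic budget.

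## 1. Introduction

When an MDP has too many states for dynamic programming, one can represent its value function by a few features and choose their weights by an LP (de Farias and Van Roy 2003, 2004). In reinforcement learning the constraint matrix of this LP is unknown, and each sampled transition gives a noisy copy of one row. The basic question is how many transitions are needed to solve it.

Jiang, Ye and Zong (2025), henceforth JYZ, measure accuracy through the *mean* of a bounded random output. They identify an optimal basis and then repeatedly resolve its linear system. Their main result (Theorem 5 and Corollary 1) bounds the objective shortfall and the constraint residuals of the mean by $\epsilon$, using

$$\widetilde O\!\left(\frac{K}{\Delta_{\rm id}^2}+\frac{d_2\,C_{\rm inst}}{\epsilon}\right)\tag{1}$$

queries. Here $\Delta_{\rm id}$ is a basis-identification margin, $d_2\le d$ is the size of the basis, and $C_{\rm inst}$ depends on the instance. We show that the first term of (1) alone suffices, in expectation, to reach $\epsilon=0$.

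### 1.1 Main Results and Contributions

We keep the sampling model, the accuracy criterion and the output bound $\|X\|_1\le C$ of JYZ. Our bounds use two margins, defined in Section 3.1. The margin $\rho$ is positive for every instance, and the margin $\lambda$ is positive for nondegenerate ones. Under the assumptions of JYZ,

$$\rho\ \ge\ \lambda/2\ \ge\ \Delta_{\rm id}/4 .$$

| Result | LP | Margin supplied | Error | Queries |
|---|---|---|---|---|
| JYZ | nondegenerate | $\Delta_{\rm id}$ (sets the sample size) | $\epsilon$ | bound (1), deterministic |
| Theorem 2(a) | arbitrary | $\eta\le\rho$ | $0$ | $O(K\eta^{-2}\log(2Kd))$, expected |
| Theorem 2(b) | nondegenerate | none | $0$ | $\widetilde O(K/\lambda^2)$, expected |
| Corollary 1 | arbitrary | $\eta\le\rho$ | $\epsilon$ | $O\big(\eta^{-2}[K\log\frac{2KdC}{\epsilon}+d\log(2d)\log\frac{2C}{\epsilon}]\big)$, deterministic |

**Exact solution at the cost of basis identification.** Suppose a procedure finds an optimal basis and a coarse estimate of its matrix, with a small constant failure probability. We turn it into an algorithm whose mean output is exactly optimal, at a constant multiple of its cost. A signed weight cancels the contribution of every wrong basis. A stopped resolving pass then gives a bounded random affine map whose mean fixes the optimum. Finally, we sum the Neumann series of this map without bias and without large importance weights.

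**Lower bounds.** On three-state MDPs with margin of order $\eta$, Theorem 3 shows that $\Omega(K/\eta^2)$ expected queries are necessary. A deterministic budget must be $\Omega((K+\log(\eta/\epsilon))/\eta^2)$. The theorem also shows that an exact algorithm cannot cover degenerate LPs without side information such as $\eta$.

**Scope.** As in JYZ, the guarantee concerns the mean output. A single output need not be nearly optimal.

### 1.2 Related Works

Three lines of research are relevant.

**LP resolving.** The design of first finding a basis and then learning a square system comes from Jiang and Ye (2024), for tabular constrained MDPs, and from JYZ. Jiang and Zhang (2026) use it to estimate equilibria of noisy matrix games with bias $\epsilon$, allowing multiple equilibria. Their algorithm screens out nearly singular bases, as ours does. All three papers obtain an $\widetilde O(1/\epsilon)$ dependence, which is the best we know of for this criterion with a noisy constraint matrix.

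**Unbiased simulation.** Randomly truncated Neumann series go back to von Neumann and Ulam (Forsythe and Leibler 1950). Multilevel methods give unbiased solutions of regular stochastic programs with known constraints (Blanchet, Glynn and Pei 2019), and nearly unbiased minimizers of strongly convex functions (Asi et al. 2021). These estimators divide by small probabilities and do not respect a fixed output bound.

Bernoulli factories do give bounded outputs (Keane and O'Brien 1994; Nacu and Peres 2005; Huber 2016; Paes Leme and Schneider 2022), for example for the reciprocal of a scalar mean (Jacob and Thiery 2015). We use the doubling factory of Nacu and Peres and their device of summing a power series with an amplified coin. We also use the rejection step of the Bernoulli race (Dughmi et al. 2017). Our reduction calls a factory only with universal parameters, so the factory costs no factor in $K$, $d$ or the margin.

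**Basis stability.** Whether a basis stays optimal over a box of matrices is a classical question in interval linear programming (Hladík 2014). Lemma 3 is an elementary estimate of this type. The quantity $\sigma$ below is the radius of nonsingularity of Poljak and Rohn (1993).

## 2. Preliminaries

### 2.1 The Approximate LP

Consider an MDP with discount factor $\gamma$, known costs, features $\phi:\mathcal S\to[0,1]^d$ and a state-relevance distribution $\mu$. Fix $K$ state-action pairs, either all of them or a sampled subset. For a pair $k=(s,a)$, let $c_k$ be its cost and let $A_k=(\phi(s)-\gamma\,\mathbb E[\phi(s')\mid s,a])^\top$ be row $k$ of $A$. With $r=\mathbb E_{s\sim\mu}\phi(s)$, the LP is

$$V^{\rm LP}=\max\{r^\top x:\ Ax\le c,\ x\in\mathbb R^d\}.\tag{2}$$

One transition reveals $\phi(s)-\gamma\phi(s')$. We need only the following properties.

**Assumption 1.** The vectors $c$ and $r\in[-1,1]^d\setminus\{0\}$ are known. A query of row $k$ returns an independent sample from a fixed distribution on $[-1,1]^d$ with mean $A_k$.

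Given $C>0$, call an algorithm with output $X$ *$\epsilon$-accurate* if it stops almost surely, $\|X\|_1\le C$ always, and

$$V^{\rm LP}-r^\top\mathbb E X\le\epsilon,\qquad A\,\mathbb EX-c\le\epsilon\mathbf 1 .\tag{3}$$

This is the guarantee of JYZ. The norm bound is essential. Without it, one could run any estimator with probability $p$ and divide its output by $p$, making the expected cost arbitrarily small.

### 2.2 Norms and Bases

For a row or column vector, $\|\cdot\|_1$ is the sum of absolute entries. For a square matrix it is the induced operator norm. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\|\cdot\|_{\rm sum}$ for the sum of absolute entries. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

For a square matrix $B$, put $\sigma(B)=\min_{\|z\|_1=1}\|Bz\|_\infty$. This function is $1$-Lipschitz in $\|\cdot\|_{\max}$ and vanishes exactly on singular matrices. For nonsingular $B$,

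$$\sigma(B)=\sigma(B^\top)=1/\|B^{-1}\|_{\infty\to1},\qquad \|B^{-1}E\|_1\le\|E\|_{\max}/\sigma(B).\tag{4}$$

A *basis* is a pair $\beta=(I,J)$ with $I\subseteq[d]$, $J\subseteq[K]$ and $|I|=|J|\ge1$. Write $A_\beta=A_{J,I}$. If $A_\beta$ is nonsingular, let $x^\beta$ and $y^\beta$ be the vectors supported on $I$ and $J$ that solve $A_\beta x_I=c_J$ and $A_\beta^\top y_J=r_I$. The basis is *optimal* for $A$ if $A_\beta$ is nonsingular and

$$Ax^\beta\le c,\qquad y^\beta\ge0,\qquad A^\top y^\beta=r .$$

Then $x^\beta$ solves (2). Whenever (2) has a finite optimum, it has an optimal basis. We call an optimal basis *admissible* if $\|x^\beta\|_1\le C/2$.

**Assumption 2.** The constant $C$ is known, and $A$ has an admissible basis.

JYZ use the same a priori bound. Fix an ordering of all bases. Let $\beta^*$ be the first admissible one and put $x^*=x^{\beta^*}$.

### 2.3 Probabilistic Tools

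If $\widehat A$ averages $n$ samples of each row, Hoeffding's inequality gives

$$\mathbb P(\|\widehat A-A\|_{\max}>\alpha)\le2Kd\,e^{-n\alpha^2/2}.\tag{5}$$

The right side is at most $\delta$ when $n=n(\alpha,\delta):=\lceil2\alpha^{-2}\log(2Kd/\delta)\rceil$.

Say that a random variable $T\ge0$ has *scale* $q$ if $\mathbb Ee^{T/q}\le2$. Then $\mathbb ET\le q$ and $\mathbb P(T>t)\le2e^{-t/q}$. Conversely, integrating a tail bound $\mathbb P(T>t)\le ae^{-t/q}$ shows that $T$ has scale $(a+1)q$.

**Lemma 1.** Suppose the number of subroutine calls made by a procedure has scale $a\ge1$. Suppose the cost of each call has scale $q$, conditionally on everything before that call. Then the total cost has scale $O(aq)$.

**Lemma 2** (Nacu and Peres 2005). There is an algorithm that turns independent flips of a coin of unknown bias $p\in[0,1/32]$ into one flip of bias exactly $16p$. The number of flips it uses has scale $O(1)$, uniformly in $p$.

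We call the resulting coin the *amplified* coin. Appendix A derives both lemmas.

## 3. Basis Identification and Error Cancellation

### 3.1 Two Margins

Let $D_\beta(A)$ be the $\|\cdot\|_{\max}$-distance from $A$ to the set of real matrices for which $\beta$ is admissible. It is $+\infty$ if that set is empty. Define

$$\rho=\min\Big\{\sigma(A_{\beta^*}),\ \min\{D_\beta(A):\ A_\beta\text{ nonsingular},\ \beta\text{ not admissible}\}\Big\}.\tag{6}$$

Ties between admissible bases do not reduce $\rho$.

Call $\beta=(I,J)$ *regular* for $A$ if it is optimal, $I=[d]$, and the slack $s_k=c_k-A_kx^\beta$ is positive for every $k\notin J$. For a regular basis, write $x=x^\beta$, $y=y^\beta$ and $G=A_\beta^{-1}$, with columns $G_j$. Define

$$\lambda(A,\beta)=\min\left\{\sigma(A_\beta),\ \min_{k\notin J}\frac{s_k}{\|x\|_1(1+\|A_kG\|_1)},\ \min_{j\in J}\frac{y_j}{\|y\|_1\|G_j\|_1}\right\}.\tag{7}$$

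Empty minima and the ratio $s_k/0$ are read as $+\infty$. The next lemma holds for arbitrary real matrices. It says that (7) is the stability radius of $\beta$, up to a factor of two.

**Lemma 3.** Let $\beta$ be regular for $A$.

1. If $\|\widetilde A-A\|_{\max}<\lambda(A,\beta)/2$, then $\beta$ is regular for $\widetilde A$ and is its only optimal basis.
2. If $\beta$ is optimal for every $\widetilde A$ with $\|\widetilde A-A\|_{\max}\le\alpha$, then $\lambda(A,\beta)\ge\alpha/2$.

We call the LP *nondegenerate* if some regular basis has $\lambda(A,\beta)>0$. That basis is then $\beta^*$, and we write $\lambda=\lambda(A,\beta^*)\le1$.

**Lemma 4.** Under Assumptions 1 and 2, $\rho>0$. If the LP is nondegenerate, then $\rho\ge\lambda/2$. Under the hypotheses of Theorem 2 of JYZ, the LP is nondegenerate and $\lambda\ge\Delta_{\rm id}/2$.

The last assertion is used only to compare our bounds with (1).

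### 3.2 Optimal Basis Identification

A *pilot* is a sampling procedure that returns a basis $\beta=(I,J)$, a matrix $\widehat B\in[-1,1]^{J\times I}$ and an integer $n\ge1$. Its *cost* is its number of queries plus $n|J|$.

Fix $\delta_0=2^{-11}$. Write $B=A_{\beta^*}$ and $\sigma=\sigma(B)$, and let $m$ be the order of $B$. A pilot is *reliable* if, with probability at least $1-\delta_0$,

$$\beta=\beta^*,\qquad\|\widehat B-B\|_{\max}\le\sigma/40,\qquad n\ge3200\,\sigma^{-2}\log(2m^2/\delta_0).\tag{8}$$

**Algorithm 1 (two pilots).**

*Tolerance pilot, with input $\eta>0$.*

1. Put $\alpha=\eta/40$ and $n=n(\alpha,\delta_0)$. Form $\widehat A$ from $n$ samples of each row.
2. Let $\beta$ be the first basis with $\sigma(\widehat A_\beta)>\alpha$ and $D_\beta(\widehat A)\le\alpha$. If there is none, take any basis.
3. Return $(\beta,\widehat A_\beta,n)$.

*Sequential pilot, with no input.* For $\ell=1,2,\dots$:

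1. Put $\alpha_\ell=2^{-\ell}$ and $n_\ell=n(\alpha_\ell,\delta_0/(2\ell^2))$. Form $\widehat A$ from $n_\ell$ fresh samples of each row.
2. Find an optimal basis $\beta$ for $\widehat A$. If none exists, or if $\beta$ is not regular for $\widehat A$, go to the next round.
3. Compute a number $\widehat\lambda\in[\lambda(\widehat A,\beta)/2,\ \lambda(\widehat A,\beta)]$. If $\widehat\lambda\ge41\alpha_\ell$, return $(\beta,\widehat A_\beta,n_\ell)$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\eta\le\rho$, the tolerance pilot is reliable and costs $O(K\eta^{-2}\log(2Kd))$.

(b) If the LP is nondegenerate, the sequential pilot is reliable and its cost has scale $O\big(K\lambda^{-2}\log(2Kd\log(4/\lambda))\big)$.

Each round of the sequential pilot takes time polynomial in the size of its data, because $\|\cdot\|_{\infty\to1}$ can be approximated within a factor of two (Alon and Naor 2006). The tolerance pilot searches over bases, and we claim only query efficiency for it. If the LP is nondegenerate and $\eta\le\lambda$, Lemma 3 allows that search to be replaced by one LP solve.

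### 3.3 Cancelling a Wrong Basis

A reliable pilot still errs with constant probability. Voting would reduce this error without eliminating it, so we cancel it with a signed weight.

Take a coin of unknown bias $p$ with $\min\{p,1-p\}\le\delta_0$. Two flips simulate a coin of bias $p(1-p)$. Amplify that coin, and let $L$ count its heads before its first tail. Let $\xi\in\{0,1\}$ be one more flip of the original coin, and set

$$W=\frac12+\Big(\xi-\frac12\Big)\sum_{j=0}^{L}\binom{2j}{j}16^{-j}.\tag{9}$$

**Lemma 5.** The weight satisfies $-1/8\le W\le9/8$ and $\mathbb EW=\mathbf 1\{p>1/2\}$. If $p\ge1-\delta_0$, then $\mathbb P(W\ne1)\le17\delta_0$. The number of flips used has scale $O(1)$.

We apply (9) to the coin "an independent run of the pilot returns $\beta$". For a reliable pilot, its bias is at least $1-\delta_0$ if $\beta=\beta^*$ and at most $\delta_0$ otherwise. So Lemma 5 applies to every candidate $\beta$, including wrong ones.

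## 4. Our Formal Algorithm

We first construct a random affine map $x\mapsto Mx+b$ whose mean fixes $x^*$. It resolves the basis system against fresh samples, using $\widehat B^{-1}$ as a preconditioner. Projecting a large result would create bias. We instead stop sampling early, which preserves the fixed point by optional stopping.

**Algorithm 2 (one resolving map).**

1. Run the pilot to get $(\beta,\widehat B,n)$, with $\beta=(I,J)$.
2. Generate $W$ by (9) from the coin "an independent run of the pilot returns $\beta$".
3. If $\widehat B$ is singular, return $(M,b)=(\mathrm{Id},0)$. Otherwise put $G=\widehat B^{-1}$. If $2\|G\|_{\rm sum}>n$ or $\|Gc_J\|_1>2C/3$, return $(\mathrm{Id},0)$.
4. For $t=1,\dots,n$, query each row in $J$ once and let $B^t$ be the sampled $J\times I$ matrix. Put
$$S_t=\frac1n\sum_{v=1}^tG(\widehat B-B^v).$$
Stop at the first time $\tau$ at which $\|S_\tau\|_1>1/16$ or $\tau=n$.
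5. Put $H=(1-\tau/n)\,\mathrm{Id}_I+S_\tau$ and $h=(\tau/n)\,Gc_J$, and pad both with zeros to dimension $d$. Return
$$M=(1-W)\,\mathrm{Id}+WH,\qquad b=Wh .$$

**Lemma 6.** Every output of Algorithm 2 satisfies $\|M\|_1\le4$ and $\|b\|_1\le3C/4$. If the pilot is reliable, then

$$\mathbb E[M]\,x^*+\mathbb E[b]=x^*,\qquad\mathbb P(\|M\|_1>1/16)\le1/64 .$$

It follows that $x^*=\sum_{j\ge0}(\mathbb EM)^j\,\mathbb Eb$. Products of independent copies of $M$ can be large, so we normalize each copy and move its size into the probability of continuing the series. Write $\omega(M)=\max\{\|M\|_1,1/16\}$. A *trial* runs Algorithm 2 afresh and then succeeds with probability $\omega(M)/4$.

**Algorithm 3 (exact resolving).**

1. Amplify the coin "a trial succeeds". Let $R$ count the heads of the amplified coin before its first tail.
2. For $j=1,\dots,R$, run new trials until one succeeds. Put $Z_j=M/\omega(M)$ for that trial.
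3. Run Algorithm 2 once more and keep its vector $b$.
4. Output
$$X=b+\sum_{j=1}^R4^{-j}Z_1\cdots Z_j\,b .$$

## 5. Instance-dependent Sample Complexity

Let $Q$ be the total number of transition queries, including those made by all pilots.

**Theorem 2.** Let Assumptions 1 and 2 hold, and run Algorithm 3 with a reliable pilot whose cost has scale $q$. Then the algorithm stops almost surely, $\|X\|_1\le C$, and $\mathbb EX=x^*$. In particular,

$$r^\top\mathbb EX=V^{\rm LP},\qquad A\,\mathbb EX\le c .$$

Moreover $Q$ has scale $O(q)$. Hence $\mathbb EQ=O(q)$, and $Q=O(q\log(2/\delta))$ with probability at least $1-\delta$. The pilots of Algorithm 1 give the following bounds.

(a) For an arbitrary LP and any input $0<\eta\le\rho$,
$$\mathbb EQ=O\big(K\eta^{-2}\log(2Kd)\big).$$

(b) For a nondegenerate LP, with no knowledge of its margin,
$$\mathbb EQ=O\big(K\lambda^{-2}\log(2Kd\log(4/\lambda))\big).$$

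Under the hypotheses of JYZ, Lemma 4 permits $\eta=\Delta_{\rm id}/4$. This gives zero error with $O(K\log(2Kd)/\Delta_{\rm id}^2)$ expected queries. Their query bound is deterministic, so we also give a bound of that kind.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $0<\eta\le\rho$ and $0<\epsilon\le C$ be given. There is an $\epsilon$-accurate algorithm with $\|\mathbb EX-x^*\|_1\le\epsilon$ for which, on every sample path,

$$Q=O\!\left(\frac{K}{\eta^2}\log\frac{2KdC}{\epsilon}+\frac{d\log(2d)}{\eta^2}\log\frac{2C}{\epsilon}\right).$$

With $\eta=\Delta_{\rm id}/4$, the first term is of the order that JYZ already spend on identification. The second replaces $d_2C_{\rm inst}/\epsilon$.

For finite MDPs, exactness also removes the concentrability coefficient from their policy corollary.

**Corollary 2.** In Theorem 2, suppose that (2) contains all state-action pairs of a finite MDP, that $\mu$ has full support, and that the optimal value function $V^*$ lies in the span of the features. Then $\phi^\top\mathbb EX=V^*$. Every policy that is greedy for this function under the true kernel is optimal.

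We now turn to lower bounds. They allow arbitrary adaptive, randomized algorithms.

**Theorem 3.** Let $K\ge3$, $0<\eta\le1/160$ and $C=8$. There is a family of three-state MDPs with $d=2$, $\gamma=1/2$ and $K$ state-action pairs, all satisfying Assumptions 1 and 2 with $\lambda\ge\eta/144$ and $\rho\ge\eta/288$, for which the following holds. Suppose an algorithm is $\epsilon$-accurate on every member, where $0\le\epsilon\le\eta/12$.

(a) On some member, $\mathbb EQ=\Omega(K/\eta^2)$.

(b) If $Q\le N$ always, then $\epsilon>0$ and $N=\Omega\big((K+\log(\eta/\epsilon))/\eta^2\big)$.

In addition:

(c) No single algorithm is $0$-accurate on all MDPs with $K=3$ and $d=2$ that satisfy Assumptions 1 and 2 with $C=8$.

Thus Theorem 2(a) is minimax optimal over instances of a given margin, up to the factor $\log(2Kd)$. For fixed $K$, $d$ and $C$, Corollary 1 has the optimal order $\eta^{-2}\log(1/\epsilon)$ once $\epsilon\le\eta^2$. Part (c) explains why Theorem 2 needs either a margin or nondegeneracy.

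## 6. Concluding Remarks

Under the mean-output criterion, solving the approximate LP exactly costs a constant multiple of identifying and coarsely estimating an optimal basis. The proofs of the upper bounds use only Assumptions 1 and 2. They therefore apply to other LPs with bounded noisy rows, including the matrix-game LP of Jiang and Zhang (2026). There our margin differs from theirs, and a single output need not lie in the simplex.

Two questions remain open. For deterministic budgets, our upper bound contains $K\log(1/\epsilon)$, whereas the lower bound contains $K+\log(1/\epsilon)$. For degenerate LPs, we do not give a polynomial-time pilot that attains the margin $\rho$. We have not optimized the universal constants, which are large, and we make no claim about practical running time.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $N$ be the number of calls. Let $T_i$ be the cost of call $i$, with $T_i=0$ for $i>N$. Successive conditioning gives $\mathbb E\exp(\sum_{i\le j}T_i/q)\le2^j$. Taking $j=\lceil t/q\rceil$,

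$$\mathbb P\Big(\sum_iT_i>t\Big)\le\mathbb P(N>j)+2^je^{-t/q}\le2e^{-t/(aq)}+2e^{-(1-\log2)t/q}\le4e^{-t/(4aq)}.\qquad\square$$

**Lemma 2.** We use Theorem 1 of Nacu and Peres (2005), in the form proved in their Section 3, with their parameter $\varepsilon=1/16$. It gives an algorithm and constants $a<\infty$, $\varrho<1$ with the following property. For every $p\in[0,1/4]$, the algorithm turns $p$-coins into a $2p$-coin, and it uses more than $n$ flips with probability at most $a\varrho^n$.

Compose this algorithm four times. The input biases $p,2p,4p,8p$ are all at most $1/4$, and Lemma 1 bounds the total number of flips. $\square$

## Appendix B. Proofs of Lemmas 3 and 4

**Lemma 3.** Use the notation of (7), and regard $y$ as a vector indexed by $J$. Let $\widetilde A=A+E$, and mark its quantities with tildes. Whenever $\widetilde A_\beta$ is nonsingular,

$$\tilde x=x-GE_J\tilde x,\qquad\tilde y=y-G^\top E_J^\top\tilde y,\qquad\tilde s_k=s_k+A_kGE_J\tilde x-E_k\tilde x.\tag{10}$$

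*Part 1.* Let $\alpha=\|E\|_{\max}<\lambda(A,\beta)/2\le\sigma(A_\beta)/2$. Then $\widetilde A_\beta$ is nonsingular. By (4) and (10), $\|\tilde x\|_1\le2\|x\|_1$ and $\|\tilde y\|_1\le2\|y\|_1$. Hence, for $k\notin J$ and $j\in J$,

$$\tilde s_k\ge s_k-2\alpha\|x\|_1(1+\|A_kG\|_1)>0,\qquad\tilde y_j\ge y_j-2\alpha\|y\|_1\|G_j\|_1>0 .$$

So $\beta$ is regular for $\widetilde A$. By complementary slackness, every optimal dual solution is supported on $J$, and therefore equals $\tilde y$. Any optimal basis $(I',J')$ must then have $J'\supseteq J$. Since $|J|=d$, it equals $\beta$.

*Part 2.* Let $z$ attain the minimum defining $\sigma(A_\beta)$. The perturbation $E_J=-A_\beta z\,\mathrm{sgn}(z)^\top$ has size $\sigma(A_\beta)$ and makes the basis singular. Thus $\alpha<\sigma(A_\beta)$. In particular, $\alpha|v^\top Gu|<1$ for all sign vectors $u$ and $v$.

Fix $k\notin J$. Take $u=\mathrm{sgn}(A_kG)^\top$ and $v=\mathrm{sgn}(x)$. Put $E_J=-\alpha uv^\top$ and $E_k=\alpha v^\top$, with all other rows zero. By (10), the number $t=v^\top\tilde x$ satisfies $t=\|x\|_1+\alpha(v^\top Gu)t$, so $t\ge\|x\|_1/2$. Feasibility gives

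$$0\le\tilde s_k=s_k-\alpha t(1+\|A_kG\|_1).$$

So the ratio indexed by $k$ in (7) is at least $\alpha/2$.

Fix $j\in J$. Take $u=\mathrm{sgn}(y)$, $v=\mathrm{sgn}(G_j)$ and $E_J=\alpha uv^\top$, with all other rows zero. Now $t=u^\top\tilde y$ satisfies $t=\|y\|_1-\alpha(v^\top Gu)t$, so $t\ge\|y\|_1/2$. From $0\le\tilde y_j=y_j-\alpha t\|G_j\|_1$, the ratio indexed by $j$ is also at least $\alpha/2$. $\square$

**Lemma 4.** If $A_\beta$ is nonsingular, then $x^\beta$ and $y^\beta$ are continuous functions of the matrix near $A$. The admissibility conditions pass to limits, so $D_\beta(A)=0$ forces $\beta$ to be admissible. There are finitely many bases, and hence $\rho>0$.

In the nondegenerate case, Lemma 3(1) gives $D_\beta(A)\ge\lambda/2$ for every $\beta\ne\beta^*$. Also $\sigma(A_{\beta^*})\ge\lambda$. Thus $\rho\ge\lambda/2$.

For the last assertion we use the deterministic statement proved in Appendix E of JYZ: their basis $\beta=(I,J)$ is optimal for every $\widetilde A$ within distance $\Delta_{\rm id}$ of $A$. Their argument is written for empirical matrices and uses $\|\widetilde A\|_{\max}\le1$ once, to bound $Ax'$ for a basic solution $x'$ near $\tilde x$. The identity $Ax'=\widetilde A\tilde x+(A-\widetilde A)\tilde x+A(x'-\tilde x)$ gives the same bound from $\|A\|_{\max}\le1$.

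Since $r\ne0$, some $y_j^\beta$ is nonzero. If there were an index $i\notin I$, changing entry $(j,i)$ would leave $y^\beta$ unchanged and violate $\widetilde A^\top y^\beta=r$. So $I=[d]$. Their nondegeneracy assumption makes the basic slacks positive, so $\beta$ is regular. Lemma 3(2) now gives $\lambda(A,\beta)\ge\Delta_{\rm id}/2$. $\square$

## Appendix C. Proof of Theorem 1

**(a)** By (5), $\|\widehat A-A\|_{\max}\le\alpha$ with probability at least $1-\delta_0$. Work on this event, and recall that $\rho\ge40\alpha$.

- A basis that is singular for $A$ has $\sigma(\widehat A_\beta)\le\alpha$, so it is rejected.
- A nonsingular basis that is not admissible has $D_\beta(\widehat A)\ge\rho-\alpha>\alpha$, so it is rejected.
- The basis $\beta^*$ has $\sigma(\widehat A_{\beta^*})\ge39\alpha$ and $D_{\beta^*}(\widehat A)\le\alpha$, so it passes.

Thus the pilot returns $\beta^*$. The other conditions in (8) follow from $\alpha\le\sigma/40$ and $m^2\le Kd$. The cost is at most $2Kn$.

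**(b)** With probability at least $1-\sum_\ell\delta_0/(2\ell^2)\ge1-\delta_0$, the estimate in every round $\ell$ has error at most $\alpha_\ell$. Suppose the pilot stops in round $\ell$ on this event. Lemma 3(1), applied at $\widehat A$, shows that the returned basis is optimal for $A$, so it is $\beta^*$. Moreover $\sigma\ge\sigma(\widehat A_{\beta^*})-\alpha_\ell\ge40\alpha_\ell$. This gives (8).

It remains to bound the cost, which also proves that the pilot stops almost surely. Let $\ell_0$ be the first round with $\alpha_\ell\le\lambda/656$. Suppose that $\ell\ge\ell_0$ and that the estimate in round $\ell$ has error at most $\lambda/4$.

By Lemma 3(1), $\beta^*$ is regular for $\widehat A$ and is its only optimal basis. It also stays optimal within any distance less than $\lambda/4$ of $\widehat A$. Lemma 3(2) gives $\lambda(\widehat A,\beta^*)\ge\lambda/8$. Hence $\widehat\lambda\ge\lambda/16\ge41\alpha_\ell$, and the pilot stops. By (5), the probability of continuing beyond round $\ell$ is therefore at most

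$$2Kd\,e^{-n_\ell\lambda^2/32}\le e^{-n_\ell\lambda^2/64}.$$

Since $2\le n_{\ell+1}/n_\ell\le8$, a pilot that stops by round $\ell$ costs at most $3Kn_\ell$. For $t\ge3Kn_{\ell_0}$, take the largest $\ell$ with $3Kn_\ell\le t$. Then $n_\ell\ge t/(24K)$, so

$$\mathbb P(\text{cost}>t)\le\exp\big(-t\lambda^2/(1536K)\big).$$

The cost thus has scale $O(Kn_{\ell_0})$, which is the stated bound. $\square$

## Appendix D. Proofs of Lemmas 5 and 6

**Lemma 5.** Let $U$ be the sum in (9), and put $u=p(1-p)\le\delta_0$. We use the identity $\sum_{j\ge0}\binom{2j}{j}z^j=(1-4z)^{-1/2}$.

At $z=1/16$ it gives $1\le U\le2/\sqrt3<5/4$, which proves the range of $W$. Since $\mathbb P(L\ge j)=(16u)^j$, it also gives

$$\mathbb EU=\sum_{j\ge0}\binom{2j}{j}u^j=\frac1{\sqrt{1-4p(1-p)}}=\frac1{|2p-1|}.$$

The flip $\xi$ is independent of $U$, so

$$\mathbb EW=\frac12+\frac{p-1/2}{|2p-1|}=\mathbf 1\{p>1/2\}.$$

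If $\xi=1$ and $L=0$, then $W=1$. For $p\ge1-\delta_0$, this event fails with probability at most $\delta_0+16\delta_0$. Finally, $L+1$ has scale $O(1)$, so Lemmas 1 and 2 bound the number of flips. $\square$

**Lemma 6.** *Deterministic bounds.* These are clear if Step 3 returns. Otherwise each increment of $S_t$ has norm at most $2\|G\|_{\rm sum}/n\le1$. Hence $\|S_\tau\|_1\le17/16$ and $\|H\|_1\le33/16$. Formula (9) gives $|W|\le9/8$ and $|1-W|\le9/8$, whatever the bias of the coin. Therefore

$$\|M\|_1\le\frac98\cdot\frac{49}{16}<4,\qquad\|b\|_1\le\frac98\cdot\frac{2C}3=\frac{3C}4 .$$

*The fixed point.* Condition on the output of Step 1. If Step 3 returns, then $Mx^*+b=x^*$. Otherwise

$$Mx^*+b-x^*=W\,(Hx^*+h-x^*),$$

and the two factors are bounded and conditionally independent.

If $\beta\ne\beta^*$, the first factor has mean zero by Lemma 5. If $\beta=\beta^*$, the second factor vanishes outside $I$. Since $c_J=Bx_I^*$, on $I$ it equals

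$$\frac1n\sum_{t=1}^n\mathbf 1\{\tau\ge t\}\,G(B-B^t)x_I^* .$$

The event $\{\tau\ge t\}$ is determined before $B^t$ is drawn, so every summand has mean zero. Averaging over Step 1 proves the identity.

*Contraction.* Suppose (8) holds. Then $\widehat B$ is nonsingular and $g:=\|G\|_{\infty\to1}\le40/(39\sigma)$. We first check that Step 3 does not return. By (4),

$$\|Gc_J\|_1=\|x_I^*+G(B-\widehat B)x_I^*\|_1\le\frac{40}{39}\cdot\frac C2<\frac{2C}3 .$$

For a uniformly random sign vector $\varepsilon$, Khintchine's inequality gives

$$g\ge\mathbb E\|G\varepsilon\|_1\ge\frac1{\sqrt3}\sum_i\|G_{i,:}\|_2\ge\frac{\|G\|_{\rm sum}}{\sqrt{3m}} .$$

Also $m=\operatorname{tr}(G\widehat B)\le\|G\|_{\rm sum}$. Together these give $\|G\|_{\rm sum}\le3g^2\le n/2$, as required.

For the analysis, imagine drawing all $n$ matrices in Step 4. By Hoeffding's maximal inequality,

$$\max_{t\le n}\Big\|\frac1n\sum_{v\le t}(B-B^v)\Big\|_{\max}\le\frac\sigma{40}$$

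except with probability at most $2m^2e^{-n\sigma^2/3200}\le\delta_0$. On this event $\|S_t\|_1\le g\sigma/20\le2/39<1/16$ for all $t$. Thus $\tau=n$ and $\|H\|_1<1/16$. If also $W=1$, then $M=H$.

The total failure probability is at most $\delta_0+\delta_0+17\delta_0<1/64$. $\square$

## Appendix E. Proofs of Theorem 2 and Its Corollaries

**Theorem 2.** Put $\bar M=\mathbb EM$, $\bar b=\mathbb Eb$ and $\bar\omega=\mathbb E\,\omega(M)$. By Lemma 6,

$$\frac1{16}\le\bar\omega\le\frac1{16}+\frac4{64}=\frac18,\qquad\|\bar M\|_1\le\frac18 .$$

A trial succeeds with probability $\bar\omega/4\in[1/64,1/32]$. So Lemma 2 applies, and $\mathbb P(R\ge j)=(4\bar\omega)^j\le2^{-j}$.

We may regard $Z_1,Z_2,\dots$ as an infinite i.i.d. sequence. This sequence, $R$ and $b$ are mutually independent, because they use separate runs. We have $\|Z_j\|_1\le1$, and rejection sampling gives

$$\mathbb EZ_j=\frac{\mathbb E\big[(\omega(M)/4)\,M/\omega(M)\big]}{\bar\omega/4}=\frac{\bar M}{\bar\omega}.$$

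Consequently $\|X\|_1\le\frac{3C}4\sum_{j\ge0}4^{-j}=C$. By dominated convergence,

$$\mathbb EX=\sum_{j\ge0}(4\bar\omega)^j\,4^{-j}\Big(\frac{\bar M}{\bar\omega}\Big)^j\bar b=(\mathrm{Id}-\bar M)^{-1}\bar b=x^* .$$

The last equality is the fixed-point identity of Lemma 6.

We now count queries. Steps 1 and 4 of Algorithm 2 together use at most the cost of one pilot. Conditionally on Step 1, the number of pilot runs in Step 2 has scale $O(1)$, by Lemma 5. By Lemma 1, the queries of one run of Algorithm 2 have scale $O(q)$.

In Algorithm 3, three quantities have scale $O(1)$: the number $R+1$, the number of trials per amplified flip, and the number of trials per matrix $Z_j$. A fixed number of further applications of Lemma 1 shows that $Q$ has scale $O(q)$. In particular, the algorithm stops almost surely. Theorem 1 gives (a) and (b). $\square$

**Corollary 1.** Run the tolerance pilot once, with $n(\eta/40,\epsilon/(4C))$ samples per row, and keep its basis $\beta$. By the proof of Theorem 1(a), $\mathbb P(\beta\ne\beta^*)\le\epsilon/(4C)$.

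Put $n'=\lceil3200\,\eta^{-2}\log(2d^2/\delta_0)\rceil$. Define a new pilot that returns this fixed $\beta$, the average of $n'$ fresh samples of $A_\beta$, and $n'$. Its cost is at most $2dn'$. If $\beta=\beta^*$, it is reliable by Hoeffding's inequality, since $\eta\le\sigma$.

Run Algorithm 3 with the new pilot. Abort with output $0$ if it would exceed $\kappa\,dn'\log(4C/\epsilon)$ queries, where $\kappa$ is a large universal constant. The total budget is then as stated. The output always has norm at most $C$, because the deterministic bounds of Lemma 6 do not need reliability.

Given $\beta=\beta^*$, Theorem 2 bounds the abort probability by $\epsilon/(2C)$. The conditional mean is therefore within $\epsilon/2$ of $x^*$ in $\|\cdot\|_1$. The event $\beta\ne\beta^*$ contributes at most $\frac{3C}2\cdot\frac{\epsilon}{4C}<\frac\epsilon2$. Thus $\|\mathbb EX-x^*\|_1\le\epsilon$. This implies (3), because the entries of $r$ and $A$ lie in $[-1,1]$. $\square$

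**Corollary 2.** If $x$ is feasible, then $V=\phi^\top x$ satisfies $V\le TV$ for the Bellman optimality operator $T$. Hence $V\le V^*$. The function $V^*$ is itself represented by a feasible point. Since $\mu$ has full support, every optimal solution represents $V^*$. Apply this to $\mathbb EX$. $\square$

## Appendix F. Proof of Theorem 3

**The family.** The states are $0$, $\frac12$ and $1$. Take $\phi(s)=(1,s)$, uniform $\mu$ and $\gamma=1/2$. States $0$ and $1$ are absorbing, with one action each and costs $0$ and $1$. State $\frac12$ has $K-2$ actions of cost $1/4$. Action $k$ moves to state $1$ with probability $\frac12+\theta_k$, and to state $0$ otherwise.

Write $x=(u,v)$, and let $w=u+v/2$ be the objective. After multiplication by two, the constraints read

$$w\le v/2,\qquad w\le2-v/2,\qquad w\le\tfrac12+\theta_kv\quad(k\le K-2).\tag{11}$$

Let $\vartheta=\min_k\theta_k$. The family consists of all $\theta\in[-3\eta,3\eta]^{K-2}$ such that $|\vartheta|\ge\eta$ and every coordinate other than one minimizer is at least $\vartheta+\eta$.

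Consider the basis formed by the minimizing action and one absorbing state. Use state $1$ if $\vartheta>0$ and state $0$ if $\vartheta<0$. Its solution is

$$v^*=\frac3{1+2\vartheta},\ \ u^*=2-v^*\quad(\vartheta>0),\qquad\qquad v^*=\frac1{1-2\vartheta},\ \ u^*=0\quad(\vartheta<0).$$

Thus $\|x^*\|_1\le4$. The two dual variables are $2/(1+2|\vartheta|)$ and $4|\vartheta|/(1+2|\vartheta|)$. They sum to $2$, and both are at least $3\eta$. Every other action has slack $(\theta_k-\vartheta)v^*/2\ge\eta/4$, and the other absorbing state has slack at least $2/5$. So the basis is regular and admissible.

All entries of $A$ are at most $1/2$ in absolute value, and the basis determinant has absolute value $1/8+|\vartheta|/4$. Hence the entries of the inverse are at most $4$ in absolute value. Substituting in (7),

$$\lambda\ge\min\Big\{\frac1{16},\ \frac{\eta/4}{4\cdot9},\ \frac{3\eta}{2\cdot8}\Big\}=\frac\eta{144}.$$

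Lemma 4 gives $\rho\ge\eta/288$.

Suppose $(u,v)=\mathbb EX$ satisfies (3). If a basic constraint in (11) has slope $a$, then $a(v-v^*)\ge-3\epsilon$. The two basic slopes have opposite signs and absolute value at least $\eta$. Therefore

$$|\mathbb EX_2-v^*|\le3\epsilon/\eta\le1/4.\tag{12}$$

**(a)** Let $\theta=(\eta,3\eta,\dots,3\eta)$. Let $\theta'$ be obtained by changing coordinate $k$ to $-\eta$. Both belong to the family, and by (12) their values of $\mathbb EX_2$ differ by at least $1$. Since $|X_2|\le8$, the two laws of $X$ are at total variation distance at least $1/16$.

Let $Q_k$ count the queries of action $k$. We use the change-of-measure inequality (Kaufmann, Cappé and Garivier 2016, Lemma 1). It bounds the binary relative entropy between the two probabilities of any output event by $\mathbb E_\theta Q_k$ times the relative entropy of one sample of action $k$. The latter is at most $(4\eta)^2/(\frac14-\eta^2)\le65\eta^2$. Pinsker's inequality then gives

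$$65\eta^2\,\mathbb E_\theta Q_k\ge2\cdot(1/16)^2 .$$

Summing over $k$ yields $\mathbb E_\theta Q\ge(K-2)/(8320\,\eta^2)$.

**(b)** Take $\theta=(z,3\eta,\dots,3\eta)$ and put $F(z)=\mathbb E_\theta X_2$. Draw $N$ outcomes of action $1$ in advance, and average over all other randomness. This gives

$$F(z)=\sum_{\xi\in\{0,1\}^N}f(\xi)\,(\tfrac12+z)^{|\xi|}(\tfrac12-z)^{N-|\xi|},\qquad|f|\le8 .$$

For complex $z$, it follows that

$$|F(z)|\le8\big(|\tfrac12+z|+|\tfrac12-z|\big)^N\le8(1+4|z|^2)^{N/2}\le8e^{2N|z|^2}.$$

Define $\psi(z)=F(z)-3/(1+2z)$. On the disk $|z|\le40\eta\le1/4$, this function is analytic and bounded by $\Gamma=14e^{3200N\eta^2}$. By (12), $|\psi|\le3\epsilon/\eta$ on $[\eta,2\eta]$, whereas $|\psi(-\eta)|\ge1$.

Let $P$ be the Taylor polynomial of $\psi$ at $0$ of degree $j-1$. Cauchy's estimates give $|\psi-P|\le2\Gamma\,20^{-j}$ for $|z|\le2\eta$. The affine map from $[\eta,2\eta]$ onto $[-1,1]$ sends $-\eta$ to $-5$. So the extremal property of Chebyshev polynomials gives $|P(-\eta)|\le10^j\max_{[\eta,2\eta]}|P|$. Combining these bounds,

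$$1\le10^j\cdot\frac{3\epsilon}\eta+4\Gamma\,2^{-j}.$$

Choose $j=\lceil\log_2(8\Gamma)\rceil=O(1+N\eta^2)$. Then $\epsilon/\eta\ge10^{-j}/6$. Hence $\epsilon>0$ and $\log(\eta/\epsilon)=O(1+N\eta^2)$. Part (a) gives $N\eta^2=\Omega(K)$, and the two bounds together prove (b).

**(c)** We use the continuity argument of Keane and O'Brien (1994). Take the MDP above with $K=3$ and $\theta_1=z$. It satisfies both assumptions for all small $z$, including $z=0$, where the formulas for the primal and dual solutions remain valid.

Suppose an algorithm is $0$-accurate on all these instances, and let $F(z)=\mathbb E_zX_2$. For each $N$, both $\mathbb E_z[X_2\mathbf 1\{Q\le N\}]$ and $\mathbb P_z(Q\le N)$ are polynomials in $z$. Hence

$$\limsup_{z\to0}|F(z)-F(0)|\le16\,\mathbb P_0(Q>N).$$

The right side tends to zero as $N\to\infty$, so $F$ is continuous at $0$. But exactness forces $F(z)\to3$ as $z\downarrow0$ and $F(z)\to1$ as $z\uparrow0$. This is a contradiction. $\square$
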